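# Symmetry as an Obstacle to Learning and Evolution in a Heterogeneous Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary selection can converge to a mixed equilibrium when some agents learn. A large two-player game is constructed, with a unique and fully mixed equilibrium, in which this mechanism is obstructed for every finite collection of finite-memory learning rules that each respect the symmetries of the game. Every interior rest point at which learning settles is unstable. If learning settles at all interior states, the squared distance of play from equilibrium has infinite time integral from almost every initial state. An exact condition is also given for such rules to be able to stabilise a regular, fully mixed equilibrium locally.

## 1 Introduction

Mixed equilibria are hard to reach by adaptation. In asymmetric games they are never asymptotically stable under the replicator dynamics, and in the game of Shapley (1964) fictitious play misses the only equilibrium there is. Hopkins (1997) found a remedy in heterogeneity. To each population of programmed agents he added a type that plays a best reply to its last opponent. These agents finish learning within each generation, and selection acts on the result. Play then converges in $2\times2$ games and in Shapley's game.

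How far does the remedy go? One simple rule cannot be expected to suit every game. But one might hope that, whenever a game has only one equilibrium, sufficiently clever learners will stabilise it.

This paper shows that the hope fails for *neutral* learners, that is, learners whose behaviour is unaffected by any relabelling of strategies that leaves the game unchanged. I construct one game, with a unique, regular and fully mixed equilibrium, that defeats all of them. There may be any finite number of learning types. They may have any finite amount of memory, know both payoff matrices, and be designed for this game. Even so, every interior rest point of selection at which learning settles is unstable. Here "settles" means that learning has a unique fixed point, which is linearly stable.

Suppose that learning settles at all interior states, as it does for Hopkins' rule. Then from almost every initial state the squared distance of play from equilibrium has infinite time integral. In particular, play cannot converge at rate $t^{-c}$ for any $c>1/2$. With Hopkins' learners in Shapley's game the same integral is always finite. I do not exclude slower convergence, and the game is very large.

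The example rests on an exact criterion. A regular, fully mixed equilibrium carries one sign for each irreducible representation of the game's symmetry group. If one sign is negative, neutral learners fail in the sense just described. If all are positive, neutral learners who recall only their last opponent, and whose rule is tailored to the game, give local exponential convergence. Uniqueness of equilibrium makes all the signs positive if the group is abelian or there are at most four strategies. The symmetry of a regular pentagon allows two of them to be negative.

Earlier negative results are of other kinds. In Hofbauer and Swinkels (1996) and Hart and Mas-Colell (2003), the game is chosen from a family after the dynamic has been fixed, and the dynamic has no memory variables. Milionis et al. (2023) use a single game, but it has a circle of equilibria. Index $+1$ is necessary for stability under a wide class of dynamics (Demichelis and Ritzberger, 2003), and generically it is sufficient for stability under some myopic adjustment dynamic (Du, 2026). Du's nongeneric exception is a coordination game, which also has strict equilibria.

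Memory variables can stabilise mixed equilibria (Arslan and Shamma, 2006). Indeed, Toonsi and Shamma (2025) show that every regular, fully mixed equilibrium is stabilised by some higher-order replicator dynamic, although the auxiliary dynamics must sometimes be unstable themselves. The closest negative result is that of Abdelraouf et al. (2026). They show that a positive eigenvalue of the replicator dynamics survives when the same stable scalar filter is applied to every payoff. Neutral learners are much less restricted, since they may respond to different strategies differently, in any way the symmetry allows. I know of no earlier game with a unique equilibrium that defeats this whole class.

## 2 Learning and Selection

This section sets out Hopkins' model with general learning rules in place of his.

Two infinite populations are randomly matched to play an $n\times n$ game. When strategies are played with frequencies $\zeta=(z,w)$, the payoff vectors are $Aw$ and $Bz$. Let $T_1$ and $T_2$ be the spaces of changes in $z$ and $w$, that is, of vectors whose entries sum to zero. Let $\bar A:T_2\to T_1$ and $\bar B:T_1\to T_2$ be $A$ and $B$ followed by orthogonal projection.

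Assume throughout that there is a fully mixed equilibrium $\zeta^*=(z^*,w^*)$ which is *regular*, meaning that $\bar A$ and $\bar B$ are invertible. It is then the only fully mixed equilibrium. A fully mixed equilibrium that is unique is automatically regular, because a vector in either kernel would give a segment of equilibria.

A *symmetry* is a pair of permutations, one of each player's strategies, that leaves $A$ and $B$ unchanged. Fix a group $\Gamma$ of symmetries. It leaves $\zeta^*$ fixed. A map is *equivariant* if it commutes with $\Gamma$, as $\bar A$ and $\bar B$ do.

A *learning rule* $r$ for the first population has a finite set of memory states, each prescribing a pure strategy. After meeting strategy $j$, an agent moves from state $\ell$ to state $\ell'$ with probability $P_{rj}(\ell',\ell)$. The rule is *neutral* for $\Gamma$ if $\Gamma$ acts on the memory states so that, for every $g\in\Gamma$,

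- state $g\ell$ prescribes $gi$ whenever $\ell$ prescribes $i$;
- $P_{r,gj}(g\ell',g\ell)=P_{rj}(\ell',\ell)$.

Rules for the second population are defined in the same way. Hopkins' rule, which breaks ties evenly, is neutral. So are best or logit replies to the last $k$ opponents, iterated best replies to such a sample, and the rule that simply plays the equilibrium.

The first population contains $n$ programmed types with shares $x_i$, and finitely many learning types with shares $\alpha_r$. The shares in the second are $y_j$ and $\beta_r$. The vector $\nu$ of all shares is the *composition*, and it is *interior* if all shares are positive. Let $\sigma_r$ be the distribution of memory states within type $r$, and let $p_r$ (or $q_r$) be the resulting distribution of strategies. Then

$$z=x+\sum_r\alpha_rp_r,\qquad w=y+\sum_r\beta_rq_r. \tag{1}$$

Within a generation $\nu$ is fixed, and learning follows

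$$\sigma_r(s+1)=P_r(w(s))\,\sigma_r(s),\qquad P_r(w)=\sum_jw_jP_{rj}. \tag{2}$$

Here and below, the corresponding equations for the second population are understood.

Learning *settles* at $\nu$ if (2) has a unique fixed point and its Jacobian there has spectral radius less than one. Let $\Omega$ be the set of interior compositions at which learning settles. For Hopkins' rule, his Lemmas 1 and 2 show that $\Omega$ is the whole interior.

**Lemma 1** *The set $\Omega$ is open, and on it the fixed point of (2) is a smooth function of $\nu$.*

**Proof:** The map (2) is polynomial on the affine hull of a product of simplices, and it sends that product into itself. Near a point of $\Omega$, the implicit function theorem gives a smooth and locally unique branch of fixed points. At every nearby composition, Brouwer's theorem gives a fixed point in the product, and by compactness all such fixed points are close to the original one. So there is exactly one, and it lies on the branch. The spectral radius varies continuously. $\square$

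**Lemma 2** *Suppose $\Omega$ is not empty. Then $P_r(w^*)$ has a unique stationary distribution $\sigma_r^*$, and on vectors summing to zero it has no real eigenvalue $\ge1$. If the rule is neutral, $\sigma_r^*$ is fixed by $\Gamma$.*

**Proof:** If there were two stationary distributions, the chain would have two disjoint closed classes. As $w^*$ is fully mixed, both would be closed under every $P_{rj}$. Brouwer's theorem would then give, at every composition, a fixed point of (2) with $\sigma_r$ supported on either class. This is impossible on $\Omega$.

The fixed vectors of a stochastic matrix are spanned by its stationary distributions, and no eigenvalue exceeds one in modulus. This proves the second claim. For a neutral rule $P_r(w^*)$ is equivariant, so uniqueness proves the third. $\square$

Selection acts on the payoffs earned at the fixed point. A type $k$ of the first population, programmed or not, with share $\nu_k$ and strategy $p_k$, grows according to

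$$\dot\nu_k=\nu_k\,(p_k-z)\cdot Aw=\nu_k\,(p_k-z)\cdot A(w-w^*). \tag{3}$$

By Lemma 1 this is a smooth dynamical system on $\Omega$.

## 3 Equilibrium

At a rest point in $\Omega$ all programmed types of a population earn the same payoff. Hence $\zeta=\zeta^*$ and $\sigma_r=\sigma_r^*$. Write $p_r^*$ and $q_r^*$ for the strategies the learners then play.

We linearise at such a point. The direct effect on play of a change in composition is

$$\xi=\Big(\delta x+\sum_rp_r^*\,\delta\alpha_r,\ \ \delta y+\sum_rq_r^*\,\delta\beta_r\Big)\in T_1\oplus T_2 .$$

To first order, (1) and (2) become

$$\delta\zeta=\xi+C\,\delta\sigma,\qquad \delta\sigma(s+1)=F_0\,\delta\sigma(s)+D\,\delta\zeta(s). \tag{4}$$

Here $C\,\delta\sigma=(\sum\alpha_r\delta p_r,\sum\beta_r\delta q_r)$. The map $F_0$ is block diagonal with blocks such as $P_r(w^*)$, acting on vectors that sum to zero. The map $D$ has components such as $\sum_j\delta w_jP_{rj}\sigma_r^*$.

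The Jacobian of learning is $F=F_0+DC$. At the fixed point, therefore, $\delta\zeta=H\xi$, where

$$H=I+C(I-F)^{-1}D .$$

Put $G(\delta z,\delta w)=(\bar A\,\delta w,\bar B\,\delta z)$. Then (3) gives

$$\dot\xi=QGH\,\xi, \tag{5}$$

where $Q$ is block diagonal with first block $\sum_k\nu_k(p_k^*-z^*)(p_k^*-z^*)^{\top}$. It is positive definite on $T_1\oplus T_2$, because all programmed types are present.

The map $\delta\nu\mapsto\xi$ is onto, and the linearisation of (3) vanishes on its kernel. So the eigenvalues at the rest point are those of $QGH$, together with one zero for each learning type.

Symmetry refines the determinant of (5). Let $U$ be a real representation of $\Gamma$, and let $M$ be an equivariant linear map of another representation $V$ into itself. Define $\det_UM$ as the determinant of $f\mapsto M\circ f$ on the space of equivariant linear maps $f:U\to V$. (It equals one if that space is zero.) Passing to the induced map respects sums, products and block decompositions, so the usual rules for determinants apply. A real eigenvalue of the induced map is an eigenvalue of $M$. Hence:

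*Signs.* If $M$ has no real eigenvalue $\le0$, then $\det_UM>0$. If $\det_UM<0$, then $M$ has a negative eigenvalue.

The criterion is

$$\det\nolimits_U(-\bar B\bar A)>0\quad\text{for every irreducible real representation } U \text{ of }\Gamma. \tag{6}$$

For the trivial group, (6) says that the equilibrium has index $+1$ (Shapley, 1974, with the now usual sign convention). Part (i) of the next result is a symmetric version of the "odd number" argument of feedback control (Nakajima, 1997). Part (ii) adapts the functions $V_1$ and $V_2$ from Hopkins' treatment of $2\times2$ games.

**Proposition 1** *Suppose that (6) fails and that every learning rule is neutral for $\Gamma$.*

*(i) Every rest point in $\Omega$ has a positive real eigenvalue. The initial compositions whose orbits converge to a point of $\Omega$ form a set of measure zero.*

*(ii) If $\Omega$ is the whole interior, then for almost every initial composition*

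$$\int_0^\infty|\zeta(t)-\zeta^*|^2\,dt=\infty. \tag{7}$$

**Proof:** (i) By Lemma 2, $\Gamma$ fixes each $\sigma_r^*$ and $p_r^*$. It therefore fixes $x=z^*-\sum\alpha_rp_r^*$, and likewise $y$. So $C$, $D$, $F_0$ and $Q$ are equivariant. The identity $\det(I+XY)=\det(I+YX)$ gives

$$\det\nolimits_UH=\frac{\det_U(I-F+DC)}{\det_U(I-F)}=\frac{\det_U(I-F_0)}{\det_U(I-F)} .$$

The numerator is positive by Lemma 2, and the denominator is positive because learning settles. Also $\det_UQ>0$, and $\det_U(-G)=\det_U(-\bar B\bar A)$, which is nonzero by regularity. For a $U$ that violates (6), it follows that $\det_U(-QGH)<0$. So $QGH$ has a positive eigenvalue.

We now use the centre-stable manifold theorem (Shub, 1987, Theorem III.7). A rest point of a smooth flow with an eigenvalue of positive real part has a neighbourhood such that the points whose forward orbits stay in it lie on a submanifold of lower dimension. Countably many such neighbourhoods cover the rest points in $\Omega$. An orbit converging to a point of $\Omega$ meets one of the corresponding submanifolds at an integer time. The time maps of the flow are local diffeomorphisms, so the initial points of these orbits lie in a countable union of null sets.

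(ii) Orbits exist for all time, since growth rates are bounded. By (i), it is enough to show that an orbit for which the integral is finite converges to an interior composition.

From (3),

$$\frac{d}{dt}\sum_iz_i^*\log x_i=-(z-z^*)\cdot A(w-w^*).$$

The right side is integrable, so every $x_i$ stays bounded away from zero.

Next put $h_r=\log\alpha_r-\sum_ip_{ri}^*\log x_i$. Then

$$\dot h_r=(p_r-p_r^*)\cdot A(w-w^*).$$

At the fixed point of learning,

$$(I-P_r(w^*))(\sigma_r-\sigma_r^*)=(P_r(w)-P_r(w^*))\,\sigma_r .$$

By Lemma 2, $|p_r-p_r^*|$ is therefore at most a constant times $|w-w^*|$. Hence $h_r$ tends to a finite limit $\bar h_r$, and $\alpha_r$ also stays bounded away from zero.

The same holds for the second population, so the orbit remains in a compact subset of $\Omega$. Thus $\zeta(t)$ is uniformly continuous, and finiteness of the integral gives $\zeta(t)\to\zeta^*$.

At any limit point of the orbit, (1) now says that the vector $\theta=(\log x_i)$ is a critical point of

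$$\sum_ie^{\theta_i}+\sum_re^{\bar h_r+p_r^*\cdot\theta}-z^*\cdot\theta .$$

This function is strictly convex, so there is only one such $\theta$. It determines $x$ and every $\alpha_r$. The same argument applies to the second population, and the orbit converges. $\square$

For comparison, take Shapley's game, where $A=I$ and $B$ is a cyclic permutation of three strategies. With Hopkins' learners, his Liapunov function $\alpha\beta$ satisfies

$$\frac{d}{dt}\log(\alpha\beta)=\tfrac12|w-z|^2+\tfrac12|w-Bz|^2 .$$

The right side is positive definite in $\zeta-\zeta^*$, and $\alpha\beta\le1$. So the integral in (7) is finite on every interior orbit.

The instability does not depend on the timing of the model. With discrete generations, $Q$ is multiplied by a positive constant in each population, and the same proof gives an eigenvalue greater than one.

Alternatively, let learning run alongside selection at any finite rate $\tau>0$, with $\dot\sigma_r=\tau(P_r(w)-I)\sigma_r$. Assume only that each rule is neutral and has a unique stationary distribution against equilibrium play. At a rest point with interior composition, the linearisation in $(\xi,\delta\sigma)$ is

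$$N=\begin{pmatrix}QG&QGC\\ \tau D&\tau(F-I)\end{pmatrix}.$$

Taking a Schur complement gives $\det_U(-N)=\det_U(-QG)\det_U(\tau(I-F_0))$. This is negative if $U$ violates (6). So there is a positive eigenvalue, whether or not learning would settle.

Condition (6) is the only local obstacle.

**Proposition 2** *Suppose that (6) holds. Then there is one rule for each population, neutral for $\Gamma$ and responding only to the last opponent, with two properties. First, $\Omega$ is the whole interior. Second, from a nonempty open set of initial compositions, orbits converge exponentially to interior rest points.*

**Proof:** Let $Q_1=\operatorname{diag}(z^*)-z^*z^{*\top}$ and $Q_2=\operatorname{diag}(w^*)-w^*w^{*\top}$. These are equivariant and positive definite on $T_1$ and $T_2$. Put

$$A_1=Q_1\bar A,\qquad B_1=Q_2\bar B,\qquad M=-B_1A_1 .$$

By (6), $\det_UM>0$ for every irreducible $U$. Take the polar decomposition $M=SO$, with $S$ symmetric positive definite and $O$ orthogonal. Both factors are equivariant, and $\det_UO>0$.

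By Schur's lemma, the equivariant orthogonal maps form a product of orthogonal, unitary and compact symplectic groups, one for each irreducible $U$ occurring in $T_2$. Groups of the last two kinds are connected. In a factor of the first kind, the determinant of the component of $O$ is $\det_UO$. So $O$ lies in the identity component, and $O=e^K$ with $K$ equivariant and skew-symmetric.

For $t\ne1$ close to one, $e^{tK}$ has no eigenvalue $-1$. Let $R$ be its principal square root. It is equivariant and orthogonal, and $R+R^\top$ is positive definite. By Liapunov's theorem, all eigenvalues of $R$ and of $SR$ have positive real part. Define

$$W=SOR^{-2}S^{-1},\qquad L_1=\eta A_1R^{-1},\qquad L_2=2(I-W)L_1^{-1}.$$

Then $M=WSR^2$, and $W\to I$ as $t\to1$. Choosing first $\eta>0$ small, and then $t$ close to one, makes both $L_1$ and $L_2$ as small as we wish.

Write $e_i$ for the pure strategy $i$. After meeting $j$, the learner of the first population draws its strategy from $z^*+L_1(e_j-w^*)$. After meeting $i$, the learner of the second draws from $w^*+L_2(e_i-z^*)$. For small $L_1$ and $L_2$ these are probability vectors, and (2) is an affine contraction. The rules are neutral, and $\Omega$ is the whole interior.

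The interior rest points form the surface $x=(1-\alpha)z^*$, $y=(1-\beta)w^*$. Take $\alpha=1-\gamma$ and $\beta=1/2$. There $Q=\operatorname{diag}(\gamma Q_1,Q_2/2)$, and

$$H^{-1}(\delta z,\delta w)=(\delta z-\alpha L_1\delta w,\ \delta w-\beta L_2\delta z).$$

So the eigenvalues of $QGH$ are the $2(n-1)$ roots of

$$\det\Big[\lambda^2I-\tfrac12(\lambda L_2+B_1)\big(\lambda(1-\gamma)L_1+\gamma A_1\big)\Big]. \tag{8}$$

At $\gamma=0$, this polynomial equals $\lambda^{n-1}\det W\,\det(\lambda I+\eta SR/2)$. As $\gamma\to0$, therefore, $n-1$ roots tend to the eigenvalues of $-\eta SR/2$.

For the others, put $\lambda=\gamma\lambda'$ and divide (8) by $\gamma^{n-1}$. The limit is $\det[\tfrac12M(\eta\lambda'R^{-1}+I)]$. So the remaining $n-1$ roots, divided by $\gamma$, tend to the eigenvalues of $-R/\eta$. For small $\gamma>0$, all the roots have negative real part.

Finally, suppose a rest point lies on a $d$-dimensional manifold of rest points, and all but $d$ of its eigenvalues have negative real part. Then every nearby orbit converges exponentially to a nearby point of the manifold (see Aulbach, 1984). Apply this with $d=2$. $\square$

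In many games, including those Hopkins studied, uniqueness of a fully mixed equilibrium implies (6).

**Proposition 3** *If $\zeta^*$ is the only Nash equilibrium, and either $\Gamma$ is abelian or $n\le4$, then (6) holds.*

**Proof:** Send each profile $\zeta$ to the profile nearest to $\zeta+(Aw,Bz)$. This map is continuous and equivariant, and its fixed points are the Nash equilibria. Its derivative at $\zeta^*$ is $I+G$.

For any subgroup $\Delta$, the map preserves the compact convex set of profiles fixed by $\Delta$. The sole fixed point $\zeta^*$ is in the relative interior of that set and must have index $+1$ there. So $-G$ has positive determinant on the vectors fixed by $\Delta$. Those vectors correspond to equivariant maps from the permutation representation on $\Gamma/\Delta$. The inequality in (6) therefore holds for that representation.

Since $\det_{U\oplus U'}=\det_U\det_{U'}$, the inequality holds whenever $U$ is a difference of permutation representations. This covers the zero-sum part of a permutation representation, and any representation by signed permutation matrices. It also holds whenever $U$ has an invariant complex structure, since an invertible complex-linear map has positive real determinant.

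A real irreducible representation of an abelian group either is a line, acted on by signs, or has an invariant complex structure. This settles the first case.

If $n\le4$, then $\Gamma$ embeds in the symmetric group $\mathfrak S_4$, because invertibility of $\bar A$ makes the row permutation determine the column permutation. The nonabelian possibilities are $\mathfrak S_3$, $\mathfrak A_4$, $\mathfrak S_4$ and the group of the square. Their remaining irreducible representations are their actions on the triangle and the tetrahedron, which are zero-sum parts, and on the square and the cube, which are by signed permutations. $\square$

## 4 A Pentagonal Example

The last proof shows where to look for a counterexample. The group of the pentagon has two irreducible planes, on which its generating rotation acts by $72^\circ$ and $144^\circ$. Each subgroup fixes subspaces of the same dimension in both. The index argument therefore restricts only the product of their two signs. That fixed subspaces cannot separate Galois conjugate representations is familiar in equivariant topology (tom Dieck, 1979). What is needed is a game in which the signs are negative and no other equilibrium appears.

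In Shapley's game, the first player wants to match the second, while the second wants to be one step ahead on a circle. We replace the circle by the unit sphere of $\mathbf C^2=\mathbf R^4$, with the real inner product. The device of removing a continuum of equilibria by a small drift along it is borrowed from Hofbauer and Swinkels (1996). Here the drift must never vanish, and yet must be unchanged by reflection.

Let $\omega=e^{2\pi\mathrm i/5}$, and let $\Gamma$ be the group of order ten generated by

$$\rho(u,v)=(\omega u,\omega^2v),\qquad \kappa(u,v)=(\bar u,\bar v).$$

Define

$$J(u,v)=\begin{pmatrix}\mathrm i\mu&-\bar m\\ m&-\mathrm i\mu\end{pmatrix}\begin{pmatrix}u\\ v\end{pmatrix},\qquad m=\bar u^4+\bar v^2,\quad \mu=2\operatorname{Im}(\bar u^2v). \tag{9}$$

**Lemma 3** *The map $J$ is equivariant and is $8$-Lipschitz on the unit ball. For $|a|=1$, we have $a\cdot J(a)=0$ and $3/4\le|J(a)|\le1$.*

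**Proof:** Under $\rho$, the pair $(m,\mu)$ becomes $(\omega m,\mu)$, since $\omega^{-4}=\omega$. Under $\kappa$ it becomes $(\bar m,-\mu)$. Substitution in (9) gives equivariance.

The matrix in (9) is skew-Hermitian, so $a\cdot J(a)=0$. Its square is $-(\mu^2+|m|^2)I$, so it multiplies lengths by $\sqrt{\mu^2+|m|^2}$. Moreover,

$$\mu^2+|m|^2=|u|^8+|v|^4+2\operatorname{Re}\big((\bar u^2v)^2\big)+4\big(\operatorname{Im}\bar u^2v\big)^2=\big(|u|^4+|v|^2\big)^2 .$$

The quantity $|u|^4+|v|^2$ is at most one on the ball. On the sphere it equals $1-|u|^2|v|^2\ge3/4$.

On the ball, both $|dm|$ and $|d\mu|$ are at most $4|du|+2|dv|\le\sqrt{20}\,|da|$. Hence $|dJ|\le(\sqrt{40}+1)|da|\le8|da|$. $\square$

Put $\psi(a)=a+J(a)/8$. This map is equivariant and $2$-Lipschitz on the ball.

Both players have the strategy set

$$X=\big\{(e^{\mathrm i\phi_1}\cos\phi_0,\ e^{\mathrm i\phi_2}\sin\phi_0):\ \phi_0,\phi_1,\phi_2\text{ multiples of }2^\circ\big\},$$

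which has $n=44\cdot180^2+360$ points. With $h=10^{-3}$, we need only three properties of it.

(a) $X$ is invariant under $\Gamma$ and under $a\mapsto-a$. In particular $\sum_aa=\sum_a\psi(a)=0$, since $\rho$ fixes no nonzero vector.

(b) $\sum_a(a\cdot e)^2=n/4$ for every unit vector $e$. This holds because $X$ is invariant under multiplying either coordinate by $\mathrm i$ and under exchanging the coordinates.

(c) For every unit vector $e$, some $a\in X$ has $a\cdot e\ge1-h/2$. Indeed, rounding the three angles of $e$ gives $|a-e|^2\le2(\pi/180)^2<h$.

Let $\varepsilon=10^{-5}$, and let $\delta_{ab}$ be one if $a=b$ and zero otherwise. When the first player chooses $a$ and the second chooses $b$, their payoffs are

$$A_{ab}=\delta_{ab},\qquad B_{ba}=b\cdot\psi(a)-\varepsilon\,\delta_{ab}. \tag{10}$$

Every element of $\Gamma$, applied to both players' strategies, is a symmetry of this game.

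**Proposition 4** *The game (10) has exactly one Nash equilibrium, in which both players mix uniformly over $X$.*

**Proof:** The uniform profile is an equilibrium by (a). Let $(z,w)$ be any equilibrium, and put $c=\sum_az_a\psi(a)$. The second player earns $b\cdot c-\varepsilon z_b$ from strategy $b$. Call the greatest of these payoffs $\pi_2$.

If $z_b>0$, then $b$ is a best reply for the first player. So $w_b$ is maximal, hence positive, and $b$ is also a best reply for the second player. If $z_b=0$, then $b\cdot c\le\pi_2$. Writing $t_+=\max(t,0)$, we obtain

$$\varepsilon z_b=(b\cdot c-\pi_2)_+\qquad\text{for all }b\in X. \tag{11}$$

If $c=0$, then $z$ is uniform by (11). The first player is then indifferent among all strategies, so $w$ is uniform too.

Suppose instead that $c\ne0$. Put $e=c/|c|$, $k=|c|/\varepsilon$, $\theta=\pi_2/|c|$ and $t_b=b\cdot e$. Then $z_b=f(t_b)$, where $f(t)=k(t-\theta)_+$. Thus $z$ is supported on a spherical cap centred at $e$. We show that the cap can be neither small nor large.

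*Small cap: $\theta\ge1-h$.* Every $b$ in the support has $|b-e|\le\sqrt{2h}$. Hence

$$|c-\psi(e)|\le2\sqrt{2h}<0.09 .$$

But $c$ is parallel to $e$. By Lemma 3, the component of $\psi(e)$ orthogonal to $e$ has length at least $3/32>0.09$. This is a contradiction.

*Large cap: $\theta<1-h$.* The function $f$ is nondecreasing, and $|e\cdot\psi(b)-t_b|\le1/8$. Using (a),

$$|c|=\sum_b\big(f(t_b)-f(0)\big)\,e\cdot\psi(b)\ \ge\ \sum_b|f(t_b)-f(0)|\,\big(|t_b|-\tfrac18\big).$$

Let $\varphi(t)=f(t)-f(-t)$, which is nonnegative and nondecreasing for $t\ge0$. Pairing $b$ with $-b$ turns the last sum into

$$\tfrac12\sum_b\varphi(|t_b|)\big(|t_b|-\tfrac18\big).$$

By (b), the average of $|t_b|$ is at least $1/4$. Both factors in each term are nondecreasing in $|t_b|$, so Chebyshev's sum inequality gives

$$|c|\ge\tfrac1{16}\sum_b\varphi(|t_b|).$$

By (c), some $b$ has $t_b\ge1-h/2$. For this $b$,

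$$\varphi(t_b)=k\min(t_b-\theta,\,2t_b)\ge kh/2,$$

and $-b$ contributes the same amount. Hence $|c|\ge kh/16=6.25\,|c|$, again a contradiction. $\square$

We can now state the main result.

**Proposition 5** *Consider the game (10), whose equilibrium is unique, regular and fully mixed.*

*(i) Take any finite collection of learning rules, each neutral for $\Gamma$. Every rest point in $\Omega$ has a positive real eigenvalue, and only a null set of initial compositions converge to a point of $\Omega$. If $\Omega$ is the whole interior, then (7) holds for almost every initial composition.*

*(ii) There are rules, responding only to the last opponent and neutral for the rotations in $\Gamma$, for which $\Omega$ is the whole interior and a nonempty open set of initial compositions converge exponentially to interior rest points.*

**Proof:** (i) By Proposition 1, it suffices to show that (6) fails. Identify $T_1$ and $T_2$ with a single space $T$. Define equivariant maps $\Psi:T\to\mathbf C^2$ and $E:\mathbf C^2\to T$ by

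$$\Psi\xi=\sum_a\xi_a\psi(a),\qquad (Ec)_b=b\cdot c .$$

Then $\bar A=I$ and $\bar B=E\Psi-\varepsilon I$.

Let $U$ be the real plane $\mathbf C$, on which $\rho$ acts by multiplication by $\omega$ and $\kappa$ by conjugation. Each coordinate of a real-linear map $U\to\mathbf C^2$ has the form $su+s'\bar u$. Commuting with $\rho$ leaves only $u\mapsto(su,0)$, and commuting with $\kappa$ makes $s$ real. So the equivariant maps $U\to\mathbf C^2$ form a line.

With $e=(1,0)$, the map $\Psi E$ acts on this line as multiplication by

$$\lambda=\sum_a(a\cdot e)\,(\psi(a)\cdot e)\ \ge\ \frac n4-\frac n8\ >\ \varepsilon .$$

Consequently $E\Psi$ induces a map of rank one and trace $\lambda$ on the space of equivariant maps $U\to T$. If that space has dimension $d$, then

$$\det\nolimits_U(-\bar B\bar A)=\varepsilon^{d-1}(\varepsilon-\lambda)<0 .$$

(ii) The rotations form an abelian group. Apply Propositions 3 and 2 to that group. $\square$

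## 5 Discussion

In Hopkins' examples, learners damp a cycle by anticipating its next stage. In the game (10), selection initially pushes play straight away from equilibrium along a plane that has the symmetry of a pentagon. A neutral learner cannot turn this motion into a rotation, because nothing in the game distinguishes clockwise from anticlockwise. Ordinarily such an instability signals that there is another equilibrium elsewhere. Here there is none.

The two parts of Proposition 5 identify what the learners lack. More memory does not remove the instability, nor does knowledge of the opponent's payoffs, nor a greater variety of neutral rules. An inherited sense of orientation does, even with a memory of one encounter. It matters here that neutrality is required of each heritable rule separately. The negative result does not cover a population containing left-handed and right-handed learners as distinct types.

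The example is nongeneric, and by Propositions 2 and 3 any fully mixed example of this strength must be. It needs a nonabelian symmetry group and at least five strategies. The one given has about 1.4 million, and I have not tried to find the smallest. The rules of Proposition 2 use both payoff matrices, and their success is only local. Finally, (7) leaves room for play to approach equilibrium very slowly, while the composition either never converges or tends to the boundary. Whether neutral learners can achieve even this in the game (10) remains open.
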